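\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Control of Nonlocal Traffic Models: Short Proofs of the
Existence of Optimizers and of Their Singular Limit}
\author{Claude}
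\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Keimer, Pflug, and Rodestock
on the optimal control of nonlocal conservation laws. The initial data are
bounded and nonnegative, the velocities are Lipschitz and nonincreasing, and
the kernels are one-sided, bounded, and nonincreasing. The first theorem
provides minimizers under three alternative sets of continuity and compactness
or coercivity hypotheses. One of these needs a correction, which we justify by
counterexamples. The second theorem says that, for objectives continuous in
local $L^1$ norms, every admissible strong accumulation point of nonlocal
minimizers solves the local control problem as the kernel is rescaled to a
Dirac mass. We deduce it from two pointwise computations and one doubling of
variables. No total variation estimate for solutions and no smooth
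approximation of solutions is used. The second theorem thereby holds without
total variation bounds on the data and without a moment condition on the
kernel. One further identity also removes the convexity assumption on the
kernel.
\end{abstract}

\noindent\textbf{Key words.} nonlocal conservation laws, optimal control,
singular limit, entropy dissipation

\smallskip
\noindent\textbf{MSC codes.} 49J20, 35L65

\section{Introduction}

The nonlocal conservation law
\begin{equation}\label{eq:nl}
\partial_t q_\eta+\partial_x\big(q_\eta V(W_\eta)\big)=0,\qquad
W_\eta(t,x)=\int_0^\infty\gamma(z)\,q_\eta(t,x+\eta z)\dd z,
\end{equation}
describes traffic in which drivers respond to an average of the density ahead
of them, taken over a distance of order $\eta>0$. When $V$ and $\gamma$ are
nonincreasing, weak solutions exist, are unique, and obey a maximum principle
\cite{KP17,CDKP,CCMS}. Setting $\eta=0$ gives the local law
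\begin{equation}\label{eq:loc}
\partial_t u+\partial_x\big(uV(u)\big)=0 .
\end{equation}

Friedrich, Herty, and Nocita \cite{FHN} showed that control problems for the
initial datum of \eqref{eq:loc} can be approximated by their nonlocal
counterparts. Keimer, Pflug, and Rodestock \cite{KPR} also let the coefficients
act as controls, and they state two main theorems. The first
\cite[Theorem~2.8]{KPR} gives minimizers over the initial datum, the velocity,
and the kernel. The second \cite[Theorem~3.4]{KPR} says that optimal pairs of
initial datum and velocity can accumulate, as $\eta\to0$, only at optimal pairs
for \eqref{eq:loc}. It assumes data of uniformly bounded total variation and a
convex kernel with finite first moment.

The difficulty of the second theorem lies in the \emph{singular limit}
$W_\eta\to u$, which is needed in a strong topology and with data that vary
with $\eta$. For exponential kernels, the singular limit was obtained in
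\cite{BS,CCDKP}. The proof in \cite{KPR} quotes the error estimate of Colombo,
Crippa, Marconi, and Spinolo for convex kernels \cite[Theorem~1.3]{CCMS},
together with a stability estimate for \eqref{eq:loc} from \cite{BP}. The error
estimate rests on the decay of the total variation of $W_\eta$, which is proved
by regularizing the datum and the kernel and differentiating the kernel twice.
An estimate of the entropy production and Kuznetsov's argument then complete
its proof.

Two more recent approaches avoid the total variation, but their statements do
not imply the theorem. Coclite, De~Nitti, and Huang \cite{CDH} combine entropy
dissipation with compensated compactness. They need a flux that is affine on no
interval, and either a strictly monotone kernel or the piecewise constant
kernel with $V(u)=1-u$. Keimer and Pflug \cite{KP26} treat all monotone kernels
by means of viscosity solutions, and obtain weak$*$ convergence.

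In Section~\ref{sec:limit} we prove the second theorem, including the singular
limit on which it depends, in three steps.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item $W_\eta$ satisfies Kru\v{z}kov's inequalities up to an error $E_\eta$ in
the flux (Lemma~\ref{lem:entropy}).
\item Expanding a square shows that $E_\eta\to0$ (Lemma~\ref{lem:diss}).
\item Doubling of variables turns a small flux error into a small distance from
$u$ (Lemma~\ref{lem:kuz}). A change of $V$ is just one more flux error.
\end{enumerate}
At no point do we need compactness of the family $(W_\eta)$, so both the total
variation estimate and compensated compactness drop out. The convergence rate
of \cite{CCMS}, which is not part of the theorem, is not recovered.
Proposition~\ref{prop:general} is an optional supplement. It extends the result
to all bounded nonincreasing kernels.

The ingredients have precedents, and \cite{CDH} is the closest. The inequality
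\eqref{eq:kato} behind Step~1 appears in De~Nitti and Huang \cite{DH} and goes
back to a computation in \cite{CCMS}. We derive it by viewing the derivative of
a one-sided average as a jump operator, as Coclite, Karlsen, and Risebro
\cite{CKR} did for a Lagrangian model. The identity in Step~2 is the entropy
balance of \cite[Proposition~3.1]{CDH} for one convenient entropy, and the idea
of bounding the flux error by the dissipation is also from \cite{CDH}. Step~3
is the method of Kru\v{z}kov and Kuznetsov \cite{Kr,Ku}, with errors in
divergence form as in \cite{BP}. What we add is that these steps suffice, that
each has a short direct proof, and the extension to general kernels.

The first theorem is proved in Section~\ref{sec:existence}. In its second case,
the admissible set of \cite{KPR} must be replaced by its closure, and
convergence of the nonlocal term must be understood locally uniformly. Without
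either provision the statement is false (Section~\ref{sec:examples}). Two of
the three cases then follow from weak compactness and uniqueness, by an
argument used for other purposes in \cite[Section~3]{CCMS} and
\cite[Corollary~2.5]{MS}. This replaces the analysis in \cite{KPR} of the
fixed-point equation for the nonlocal term. The third case takes one
application of Gr\"onwall's lemma, again without total variation bounds.

Apart from textbook analysis, we quote only the well-posedness of
\eqref{eq:nl} and \eqref{eq:loc}, which is needed to state the control
problems, and the solution formula for linear continuity equations.

\section{Existence of optimal initial data, velocities, and kernels}
\label{sec:existence}

Fix $T,M,C_\mV>0$, where $M$ is the maximal density, and set
\begin{align*}
\mB&\coloneqq\{q_0\in L^\infty(\R):0\le q_0\le M\},\\
\mV&\coloneqq\{V\in W^{1,\infty}([0,M]):V\ge0,\ V'\le0,\
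\|V\|_{W^{1,\infty}}\le C_\mV\}.
\end{align*}
A \emph{kernel} is a bounded nonincreasing function
$\gamma:(0,\infty)\to[0,\infty)$ with integral $1$, extended by zero to $\R$.
We write $\|\cdot\|_p$ for $L^p$ norms and $q(t)$ for $q(t,\cdot)$.

\begin{definition}[the control problem]\label{def:problem}
Let $q_0\in\mB$ and $V\in\mV$, and let $\gamma$ be a kernel. A \emph{weak
solution} is a measurable $q:[0,T]\times\R\to[0,M]$ such that, with
\[
W(t,x)\coloneqq\int_0^\infty\gamma(z)\,q(t,x+z)\dd z,\qquad v\coloneqq V(W),
\]
we have
\begin{equation}\label{eq:weak}
\int_\R q(t)\varphi\dd x=\int_\R q_0\varphi\dd x
+\int_0^t\!\int_\R qv\,\varphi'\dd x\dd s
\qquad\forall t\in[0,T],\ \varphi\in C^1_c(\R).
\end{equation}
The control problem is to minimize $J(q,W,q_0,V,\gamma)$ over
$(q_0,V,\gamma)\in\mQ\times\mV\times\Gamma$, where $q$ is the weak solution.
\end{definition}

\begin{assumption}[admissible sets and objective]\label{ass}
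For fixed $C_\Gamma,\bar R,\varepsilon>0$, the set $\Gamma$ consists of the
kernels with $\gamma\le C_\Gamma$ and $\gamma(z)\le z^{-1-\varepsilon}$ for
a.e.\ $z>\bar R$. The sets $\Gamma$ and $\mQ$ are nonempty, $J$ is real-valued,
and one of the following holds.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\mQ=\mB\cap L^2(\R)$. The functional $J$ is defined on
\[
C([0,T];L^2(\R))\times C([0,T];H^1(\R))\times L^2(\R)\times C([0,M])
\times L^1(\R).
\]
It is sequentially lower semicontinuous when the first two arguments converge
weakly in $L^2$ and $H^1$, uniformly in $t$, the third converges weakly, and
the last two converge strongly. Moreover, $J\ge K\|q(s_0)\|_2-K$ for some $K>0$
and $s_0\in[0,T]$.
\item $\mQ\subset\mB$ is compact in $L^1_\loc(\R)$. The functional $J$ is
independent of $q$ and continuous on
\[
C([0,T]\times\R)\times L^1_\loc(\R)\times C([0,M])\times L^1(\R),
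\]
where the first factor carries locally uniform convergence.
\item $\mQ\subset\mB\cap L^1(\R)$ is compact in $L^1(\R)$, and $W^{2,\infty}$
replaces $W^{1,\infty}$ in the definition of $\mV$. The functional $J$ is
continuous on
\[
C([0,T];L^1(\R))\times C([0,T];W^{1,1}(\R))\times L^1(\R)\times C([0,M])
\times L^1(\R).
\]
\end{enumerate}
\end{assumption}

\begin{remark}[relation to the original hypotheses]\label{rem:hyp}
Case (1) is that of \cite[Assumption~2.2]{KPR}. Case (3) is more general than
the original, which also asks for a total variation bound. In case (2), the set
used in \cite{KPR} is
\[
\mQ_{TV}\coloneqq\{q_0\in\mB\cap L^1(\R):|q_0|_{TV(\R)}\le C_\mQ\},
\qquad C_\mQ>0 .
\]
This set is not closed in $L^1_\loc(\R)$, and it need not contain a minimizer
(Example~\ref{ex:closed}). Its closure is compact by Helly's theorem and is
therefore covered by case (2). So is the intersection of $\mQ_{TV}$ with
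$\{\|q_0\|_1\le C\}$, for any $C>0$. Example~\ref{ex:top} explains the choice
of topology for $W$.
\end{remark}

We take the following result from \cite[Proposition~2.1]{CCMS}, which builds on
\cite{KP17,CDKP}.

\begin{theorem}[well-posedness of the nonlocal law]\label{thm:wp}
For $q_0\in\mB$, $V\in\mV$, and any kernel $\gamma$, there is exactly one weak
solution $q$. It belongs to $C([0,T];L^1_\loc(\R))$.
\end{theorem}

Both main proofs use the following description of the derivatives of $W$. For a
kernel $\gamma$, let $\mu$ be the positive measure on $(0,\infty)$ with
$\gamma(z)=\mu((z,\infty))$ a.e. Its mass is $\|\gamma\|_\infty$. Define
\[
Ag(x)\coloneqq\int_0^\infty\gamma(z)\,g(x+z)\dd z,\qquad
Lg(x)\coloneqq\int\big(g(x+z)-g(x)\big)\dd\mu(z).
\]

\begin{lemma}[derivatives of the nonlocal term]\label{lem:L}
For $g\in L^p(\R)$ with $1\le p\le\infty$, we have $\partial_xAg=Lg$ and
$\|Lg\|_p\le2\|\gamma\|_\infty\|g\|_p$. For a weak solution,
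\begin{equation}\label{eq:W}
\partial_xW=Lq,\qquad\partial_tW=-L(qv)\qquad\text{a.e.}
\end{equation}
In particular, $W$ and $v$ are Lipschitz on $[0,T]\times\R$, with constants
that depend only on $M$, $C_\mV$, and $\|\gamma\|_\infty$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $Ag(x)=\iint_x^{x+z}g(y)\dd y\dd\mu(z)$, so
$\partial_xAg=Lg$. The bound is Minkowski's inequality. Finally, $W=Aq$, and
applying the convolution $A$ to $\partial_tq+\partial_x(qv)=0$ gives
$\partial_tW=-\partial_xA(qv)$.
\end{proof}

Thus $q$ solves a linear continuity equation with a bounded Lipschitz velocity,
and $|\partial_xv|\le\Lambda\coloneqq2MC_\mV\|\gamma\|_\infty$. Let $\xi$ be
the flow defined by $\partial_t\xi=v(t,\xi)$ and $\xi(0,y)=y$. The classical
solution formula (see, e.g., \cite{AC}) states that, for every $t$ and
a.e.\ $y$,
\begin{equation}\label{eq:char}
q(t,\xi(t,y))=\frac{q_0(y)}{\partial_y\xi(t,y)},\qquad
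\partial_y\xi(t,y)=\exp\int_0^t\partial_xv(s,\xi(s,y))\dd s
\in[\e^{-\Lambda T},\e^{\Lambda T}].
\end{equation}
A change of variables gives
\begin{equation}\label{eq:L2}
\e^{-\Lambda T}\|q_0\|_2^2\le\|q(t)\|_2^2\le\e^{\Lambda T}\|q_0\|_2^2 .
\end{equation}
Let $q_0\in L^p(\R)$ with $p\in\{1,2\}$. Since $|\xi(t,y)-y|\le C_\mV T$, the
same change of variables shows that the $L^p$ tails of $q(t)$ are small
uniformly in $t$. Hence $q\in C([0,T];L^p(\R))$ and
$W\in C([0,T];W^{1,p}(\R))$, so $J$ can be evaluated in all three cases.

From now on, an index $k$ marks the objects that belong to the data
$(q_{0,k},V_k,\gamma_k)$.

\begin{theorem}[weak stability]\label{thm:weak}
Let $q_{0,k}\to q_0$ weakly$*$ in $\mB$, let $V_k\to V$ uniformly in $\mV$, and
let $\gamma_k\le C_\Gamma$ be kernels that converge in $L^1$ to a kernel
$\gamma$. Then $q_k(t)\to q(t)$ weakly$*$, uniformly in $t$, and $W_k\to W$
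locally uniformly on $[0,T]\times\R$.
\end{theorem}

\begin{proof}
With the weak$*$ topology, $\mB$ is compact and metrizable. By
\eqref{eq:weak}, the curves $q_k:[0,T]\to\mB$ are equicontinuous. By the
Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that
converges uniformly to some curve $\tilde q$. Along it, for every $(t,x)$,
\[
|W_k-A\tilde q|(t,x)\le M\|\gamma_k-\gamma\|_1+|A(q_k-\tilde q)|(t,x)\to0 .
\]
The convergence is locally uniform because the $W_k$ have a common Lipschitz
constant. We may therefore pass to the limit in \eqref{eq:weak}, and $\tilde q$
is a weak solution with data $(q_0,V,\gamma)$. Uniqueness gives $\tilde q=q$,
so the whole sequence converges.
\end{proof}

The next result is needed only in case (3).

\begin{theorem}[strong stability]\label{thm:strong}
In Theorem~\ref{thm:weak}, suppose also that $q_{0,k}\to q_0$ in $L^1(\R)$ and
that $(V_k)$ is bounded in $W^{2,\infty}$. Then $q_k\to q$ in
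$C([0,T];L^1(\R))$ and $W_k\to W$ in $C([0,T];W^{1,1}(\R))$.
\end{theorem}

\begin{proof}
Constants $C$ are independent of $k$ and $t$, and $o(1)$ is uniform in $t$. By
Theorem~\ref{thm:weak}, $v_k\to v$ locally uniformly, and hence so does
$\xi_k\to\xi$. For any fixed $g\in C([0,T];L^1(\R))$,
\begin{equation}\label{eq:fixed}
\|(L_k-L)g(t)\|_1=o(1),\qquad\|g(t,\xi_k(t))-g(t,\xi(t))\|_1=o(1).
\end{equation}
Indeed, the operators involved are uniformly bounded on $L^1$ and $g([0,T])$ is
compact, so it suffices to consider a time-independent $g\in C^1_c(\R)$. For
such $g$, the first claim follows from $(L_k-L)g=(A_k-A)g'$. The second follows
from $\xi_k\to\xi$ and $|\xi_k(t,y)-y|\le C_\mV T$.

Let $\Delta_k(t)\coloneqq\|q_k(t)-q(t)\|_1$. We have
$\partial_x(W_k-W)=L_k(q_k-q)+(L_k-L)q$. By the Arzel\`a--Ascoli theorem,
$V_k'\to V'$ uniformly, so $V_k'(W_k)\to V'(W)$ boundedly and locally
uniformly. As $\partial_xW$ and $\partial_xv=V'(W)\partial_xW$ belong to
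$C([0,T];L^1(\R))$, it follows that
\begin{equation}\label{eq:grad}
\|\partial_x(W_k-W)(t)\|_1+\|\partial_x(v_k-v)(t)\|_1\le C\Delta_k(t)+o(1).
\end{equation}
Now we change variables and use, in this order, \eqref{eq:fixed} for $g=q$,
formula \eqref{eq:char}, \eqref{eq:fixed} for $g=\partial_xv$, and
\eqref{eq:grad}:
\begin{align*}
\Delta_k(t)&\le C\|q_k(t,\xi_k(t))-q(t,\xi(t))\|_1+o(1)\\
&\le C\|q_{0,k}-q_0\|_1
+C\int_0^t\|\partial_xv_k(s,\xi_k(s))-\partial_xv(s,\xi(s))\|_1\dd s+o(1)\\
&\le C\int_0^t\|\partial_x(v_k-v)(s)\|_1\dd s+o(1)
\le C\int_0^t\Delta_k(s)\dd s+o(1).
\end{align*}
Gr\"onwall's lemma gives $\Delta_k=o(1)$. The claim for $W_k$ follows from
\eqref{eq:grad} and
$\|(W_k-W)(t)\|_1\le\Delta_k(t)+\|\gamma_k-\gamma\|_1\|q(t)\|_1$.
\end{proof}

\begin{theorem}[existence of a minimizer]\label{thm:exist}
In each case of Assumption~\ref{ass}, the problem in
Definition~\ref{def:problem} has a solution.
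\end{theorem}

\begin{proof}
The set $\mV$ is compact in $C([0,M])$ by the Arzel\`a--Ascoli theorem. The set
$\Gamma$ is compact in $L^1$ by Helly's theorem and dominated convergence.
Hence some minimizing sequence converges, in the sense of
Theorem~\ref{thm:weak}, to a triple $(q_0,V,\gamma)\in\mB\times\mV\times\Gamma$.
We show that $q_0\in\mQ$ and that the arguments of $J$ converge in the sense
required by Assumption~\ref{ass}. The triple is then a minimizer.

\emph{Case (1).} Coercivity bounds $\|q_k(s_0)\|_2$. By \eqref{eq:L2} and
Lemma~\ref{lem:L}, the norms $\|q_{0,k}\|_2$, $\|q_k(t)\|_2$, and
$\|W_k(t)\|_{H^1}$ are then bounded uniformly in $k$ and $t$. In particular,
$q_0\in\mQ$ and $q_{0,k}\to q_0$ weakly in $L^2$. For
$\varphi\in C_c^\infty(\R)$, Theorem~\ref{thm:weak} shows that
\[
\langle(q_k-q)(t),\varphi\rangle_{L^2}\quad\text{and}\quad
\langle(W_k-W)(t),\varphi\rangle_{H^1}
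=\int_\R(W_k-W)(t)\,(\varphi-\varphi'')\dd x
\]
tend to zero uniformly in $t$. By density, this extends to all $\varphi\in L^2$
and all $\varphi\in H^1$, respectively.

\emph{Case (2).} Compactness of $\mQ$ gives $q_0\in\mQ$ and $q_{0,k}\to q_0$ in
$L^1_\loc$. The convergence of $W_k$ is part of Theorem~\ref{thm:weak}.

\emph{Case (3).} Compactness of $\mQ$ gives $q_0\in\mQ$ and $q_{0,k}\to q_0$ in
$L^1$, so Theorem~\ref{thm:strong} applies.
\end{proof}

\section{The singular limit of the optimizers}\label{sec:limit}

We now fix a kernel $\gamma$. For $(q_0,V)\in\mB\times\mV$, let $W_\eta[q_0,V]$
be the nonlocal term that belongs to the kernel
$\gamma_\eta\coloneqq\eta^{-1}\gamma(\cdot/\eta)$, as in \eqref{eq:nl}. We use
the weighted norm
\[
\|g\|_\omega\coloneqq\int_\R|g|\,\omega\dd x,\qquad
\omega(x)\coloneqq\tfrac12\e^{-|x|}.
\]
Here $\int\omega=1$ and $|\omega'|=\omega$. On $\mB$, this norm induces the
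topology of $L^1_\loc(\R)$. With $f(a)\coloneqq aV(a)$, Kru\v{z}kov's entropy
flux is
\begin{equation}\label{eq:Psi}
\Psi_V(a,c)\coloneqq\sgn(a-c)\big(f(a)-f(c)\big)=V(c)|a-c|-a|V(a)-V(c)| .
\end{equation}
The second expression uses that $V$ is nonincreasing.

\begin{definition}[entropy solutions and flux errors]
Let $\rho\ge0$ be a bounded measurable function on $(0,T)\times\R$. A function
$w\in C([0,T];L^1_\loc(\R))$ with values in $[0,M]$ is an \emph{entropy
solution for $V$ with flux error $\rho$} if
\begin{equation}\label{eq:ent}
\int_\R\big(|w(t')-c|-|w(t)-c|\big)\varphi\dd x
\le\int_t^{t'}\!\!\int_\R\big(\Psi_V(w,c)\varphi'+\rho|\varphi'|\big)\dd x\dd s
\end{equation}
for all $c\in[0,M]$, all $0\le t\le t'\le T$, and all nonnegative
$\varphi\in W^{1,1}(\R)$.
\end{definition}

For $\rho=0$, this is the usual notion of entropy solution of \eqref{eq:loc}.
By Kru\v{z}kov's theorem \cite{Kr} (see also \cite[Chapter~6]{Daf}), there is
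exactly one with initial datum $q_0\in\mB$. We call it $u[q_0,V]$.

\begin{definition}[nonlocal and local control problems]\label{def:j}
Let $\mA\subset\mB\times\mV$ be nonempty, and let
\[
J:C([0,T];L^1_\loc(\R))\times L^1_\loc(\R)\times C([0,M])\to\R
\]
be continuous on the triples whose first two entries take values in $[0,M]$.
The nonlocal and the local problem are to minimize over $\mA$, respectively,
\[
j_\eta(q_0,V)\coloneqq J\big(W_\eta[q_0,V],q_0,V\big)\quad\text{and}\quad
j_0(q_0,V)\coloneqq J\big(u[q_0,V],q_0,V\big).
\]
\end{definition}

In the next two lemmas, $(q_0,V)\in\mB\times\mV$ is arbitrary, and
$q,W,v,A,L,\mu$ belong to the kernel $\gamma_\eta$. We set
\[
d(t,x,h)\coloneqq v(t,x+h)-v(t,x),\qquad
E_\eta(t,x)\coloneqq\int_0^\infty\gamma(z)\,q(t,x+\eta z)\,|d(t,x,\eta z)|\dd z .
\]

\begin{lemma}[entropy inequality for the nonlocal term]\label{lem:entropy}
$W$ is an entropy solution for $V$ with flux error $E_\eta$.
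\end{lemma}

\begin{proof}
Fix $c\in[0,M]$, and put $g\coloneqq q\,(V(c)-v)$ and
$\sigma\coloneqq\sgn(W-c)$. Since $q\ge0$ and $V$ is nonincreasing,
$\sigma g=|g|$. Hence, omitting $t$,
\[
(\sigma Lg)(x)=\int\big(\sigma(x)g(x+z)-|g(x)|\big)\dd\mu(z)
\le L|g|(x)=\partial_xA|g|(x).
\]
By \eqref{eq:W}, $\partial_tW+V(c)\partial_xW=Lg$. We multiply by $\sigma$ and
use the chain rule for the Lipschitz function $W$ to get
\begin{equation}\label{eq:kato}
\partial_t|W-c|+\partial_x\big(V(c)|W-c|-A|g|\big)\le0\qquad\text{a.e.}
\end{equation}
The flux in \eqref{eq:kato} is bounded and Lipschitz in $x$. By
\eqref{eq:Psi}, it differs from $\Psi_V(W,c)$ by
\[
W|v-V(c)|-A|g|=\int_0^\infty\gamma(z)\,q(x+\eta z)
\big(|v(x)-V(c)|-|v(x+\eta z)-V(c)|\big)\dd z,
\]
which has modulus at most $E_\eta$. Multiplying \eqref{eq:kato} by $\varphi$
and integrating by parts gives \eqref{eq:ent}.
\end{proof}

\begin{lemma}[the flux error vanishes]\label{lem:diss}
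For every kernel $\gamma$, the function
$D(t,x)\coloneqq\int q(t,x+z)\,d(t,x,z)^2\dd\mu(z)$ satisfies
\begin{equation}\label{eq:D}
\int_0^T\|D(t)\|_\omega\dd t\le2MC_\mV(1+TC_\mV).
\end{equation}
If $\gamma$ is convex on $(0,\infty)$, then
\begin{equation}\label{eq:E}
\lim_{\eta\to0}\ \sup_{(q_0,V)\in\mB\times\mV}\
\int_0^T\|E_\eta(t)\|_\omega\dd t=0 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square and using Lemma~\ref{lem:L}, we find
\begin{align*}
D&=L(qv^2)-2vL(qv)+v^2Lq\\
&=\partial_xA(qv^2)+2V(W)\partial_tW+V(W)^2\partial_xW\\
&=\partial_t\Big(2\int_0^WV(a)\dd a\Big)
+\partial_x\Big(A(qv^2)+\int_0^WV(a)^2\dd a\Big).
\end{align*}
The two brackets take values in $[0,2MC_\mV]$ and $[0,2MC_\mV^2]$. Integration
against $\omega$ over $(0,T)\times\R$ proves \eqref{eq:D}.

Let $\gamma$ be convex. Then $\mu$ has the density
$\eta^{-2}|\gamma'(\cdot/\eta)|$, so that
\[
\eta D(t,x)=\int_0^\infty|\gamma'(z)|\,q(t,x+\eta z)\,d(t,x,\eta z)^2\dd z .
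\]
Put $\theta_\eta\coloneqq\max\{0,\gamma-\eta^{-1/2}|\gamma'|\}$. The
Cauchy--Schwarz inequality and $\gamma\le\eta^{-1/2}|\gamma'|+\theta_\eta$ give
\begin{equation}\label{eq:E2}
E_\eta^2\le M\int_0^\infty\gamma(z)\,q(t,x+\eta z)\,d(t,x,\eta z)^2\dd z
\le M\sqrt\eta\,D+M^2C_\mV^2\|\theta_\eta\|_1 .
\end{equation}
If $\gamma'(z)=0$, then the convex nonincreasing function $\gamma$ is constant
on $[z,\infty)$, and integrability forces $\gamma(z)=0$. Thus $\theta_\eta\to0$
a.e., and $\|\theta_\eta\|_1\to0$ by dominated convergence. Now \eqref{eq:E}
follows from \eqref{eq:E2}, \eqref{eq:D}, and the Cauchy--Schwarz inequality.
\end{proof}

The last lemma concerns only the local equation. It is a version of Kuznetsov's
lemma \cite{Ku,BP}, and we include its proof. It requires no regularity of $w$
in space.

\begin{lemma}[stability under flux errors]\label{lem:kuz}
Let $u=u[q_0,V]$, and let $\ell$ be the Lipschitz constant of $f$ on $[0,M]$.
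There is a function $m$, depending only on $u$, with $m(\delta)\to0$ as
$\delta\to0$ and the following property. If $w$ is an entropy solution for $V$
with flux error $\rho$, then for every $\delta>0$,
\[
\sup_{t\in[0,T]}\|w(t)-u(t)\|_\omega\le\e^{\ell T}\Big(\|w(0)-q_0\|_\omega
+2m(\delta)+\big(1+\tfrac1\delta\big)\int_0^T\|\rho(s)\|_\omega\dd s\Big).
\]
\end{lemma}

\begin{proof}
Let $\phi(x,y)\coloneqq\omega(x)\,\delta^{-1}\omega((x-y)/\delta)$. Then
\[
\int_\R\phi\dd y=\omega(x),\qquad
|\partial_x\phi|\le\big(1+\tfrac1\delta\big)\phi,\qquad
|\partial_x\phi+\partial_y\phi|=\phi .
\]
Double integrals below are taken over $(x,y)\in\R^2$. Define
\[
G(t,s)\coloneqq\iint|w(t,x)-u(s,y)|\,\phi,\qquad
m(\delta)\coloneqq\sup_{t\in[0,T]}\iint|u(t,x)-u(t,y)|\,\phi .
\]
Translations are continuous in $L^1_\loc$, uniformly on the compact set
$u([0,T])\subset\mB$, so $m(\delta)\to0$. Moreover, $G(t,t)$ differs from
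$\|w(t)-u(t)\|_\omega$ by at most $m(\delta)$.

Let $t<t'$. To bound $G(t',t')-G(t,t')$, use \eqref{eq:ent} for $w$ with
$c=u(t',y)$ and $\varphi=\phi(\cdot,y)$, and integrate in $y$. To bound
$G(t,t')-G(t,t)$, use \eqref{eq:ent} for $u$ with $c=w(t,x)$ and
$\varphi=\phi(x,\cdot)$, and integrate in $x$. Since $\Psi_V$ is symmetric, the
sum is
\begin{align*}
G(t',t')-G(t,t)&\le\int_t^{t'}\!\!\iint
\Big(\Psi_V\big(w(s,x),u(t',y)\big)\partial_x\phi
+\Psi_V\big(w(t,x),u(s,y)\big)\partial_y\phi\Big)\dd s\\
&\quad+\big(1+\tfrac1\delta\big)\int_t^{t'}\|\rho(s)\|_\omega\dd s .
\end{align*}
Sum this over a partition of $[0,\tau]$ and let the mesh tend to zero. The
function $\Psi_V(a,c)=f(\max\{a,c\})-f(\min\{a,c\})$ is Lipschitz, and $w$ and
$u$ are bounded and belong to $C([0,T];L^1_\loc(\R))$. In the limit, all time
arguments inside $\Psi_V$ therefore become $s$. Using
$|\Psi_V(a,c)|\le\ell|a-c|$ and $|\partial_x\phi+\partial_y\phi|=\phi$, we
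obtain
\[
G(\tau,\tau)\le G(0,0)+\ell\int_0^\tau G(s,s)\dd s
+\big(1+\tfrac1\delta\big)\int_0^T\|\rho(s)\|_\omega\dd s .
\]
Gr\"onwall's lemma finishes the proof.
\end{proof}

\begin{theorem}[singular limit]\label{thm:limit}
Let $\gamma$ be a kernel that is convex on $(0,\infty)$. Let $\eta_k\to0$, and
let $(q_{0,k},V_k)\in\mB\times\mV$ converge to $(q_0^*,V^*)$ in
$L^1_\loc(\R)\times C([0,M])$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $W_{\eta_k}[q_{0,k},V_k]\to u[q_0^*,V^*]$ in $C([0,T];L^1_\loc(\R))$.
\item In the setting of Definition~\ref{def:j}, suppose that $(q_{0,k},V_k)$
minimizes $j_{\eta_k}$ over $\mA$ for each $k$. Then
$j_0(q_0^*,V^*)\le\inf_\mA j_0$. Hence every accumulation point in $\mA$ of
nonlocal minimizers, as $\eta\to0$, solves the local problem.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The limit lies in the closed set $\mB\times\mV$. Put
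$w_k\coloneqq W_{\eta_k}[q_{0,k},V_k]$. Since
$|\Psi_{V_k}-\Psi_{V^*}|\le2M\|V_k-V^*\|_\infty$, Lemma~\ref{lem:entropy} shows
that $w_k$ is an entropy solution for $V^*$ with flux error
\[
\rho_k\coloneqq E_{\eta_k}+2M\|V_k-V^*\|_\infty .
\]
By \eqref{eq:E}, $\int_0^T\|\rho_k(t)\|_\omega\dd t\to0$. By continuity of
translations and dominated convergence,
\[
\|w_k(0)-q_0^*\|_\omega
\le\int_0^\infty\gamma(z)\,\|q_{0,k}(\cdot+\eta_kz)-q_0^*\|_\omega\dd z\to0 .
\]
Apply Lemma~\ref{lem:kuz} with $u=u[q_0^*,V^*]$, let $k\to\infty$, and then let
$\delta\to0$.

(b) Let $(q_0,V)\in\mA$. Applying (a) to the minimizers and to the constant
sequence $(q_0,V)$ gives
\[
j_0(q_0^*,V^*)=\lim_{k\to\infty}j_{\eta_k}(q_{0,k},V_k)
\le\lim_{k\to\infty}j_{\eta_k}(q_0,V)=j_0(q_0,V).\qedhere
\]
\end{proof}

\begin{remark}[relation to the original statement]
Theorem~3.4 of \cite{KPR} is the case $\mA=\hat\mQ\times\mV$ with
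$\hat\mQ\subset\mQ_{TV}$, for a convex $\gamma\in\Gamma$ with finite first
moment. There, the first argument of $J$ lies in $L^1_\loc((0,T)\times\R)$, and
the proof uses continuity in that space. Such a $J$ satisfies
Definition~\ref{def:j}. So does $L^p$ tracking at the final time on a bounded
interval, for $1\le p<\infty$. If $\mA$ is closed, then all accumulation points
lie in $\mA$. If $\mA$ is compact, then $j_\eta$ has minimizers by
Theorem~\ref{thm:weak}, they have accumulation points, and so the local problem
has a solution.
\end{remark}

This completes the proofs of the two theorems. Convexity was used only to
deduce \eqref{eq:E} from \eqref{eq:D}, and we now show that it can be avoided.
By \eqref{eq:D}, the velocity $v$ solves Burgers' equation with a source of
size $\eta^{-1/2}$, which is too small to sustain oscillations on the scale
$\eta$. We make this precise with the modified K\'arm\'an--Howarth--Monin
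identity of Goldman, Josien, and Otto \cite{GJO}, which is \eqref{eq:khm}
below.

\begin{proposition}[kernels that are not convex]\label{prop:general}
The limit \eqref{eq:E}, and hence Theorem~\ref{thm:limit}, holds for every
bounded nonincreasing $\gamma:(0,\infty)\to[0,\infty)$ with integral $1$.
\end{proposition}

\begin{proof}
Let $\eta\le1$. Constants $C$ depend only on $M$, $C_\mV$, $T$, and
$\|\gamma\|_\infty$. By \eqref{eq:W},
\[
\partial_tW+v\partial_xW=vLq-L(qv)=-\int q(t,x+z)\,d(t,x,z)\dd\mu(z).
\]
The measure $\mu$ has mass $\|\gamma\|_\infty/\eta$, and $V$ is Lipschitz. By
the Cauchy--Schwarz inequality, $r\coloneqq\partial_tv+v\partial_xv$ therefore
satisfies $r^2\le CD/\eta$. So \eqref{eq:D} gives
$\int_0^T\|r(t)\|_\omega\dd t\le C\eta^{-1/2}$.

The function $d$ is bounded and Lipschitz, and
$\partial_hd=\partial_xv+\partial_xd$. Hence, for a.e.\ $(t,x,h)$,
\begin{equation}\label{eq:khm}
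\begin{aligned}
\partial_t\frac{d|d|}{2}+\partial_x\Big(\frac{v\,d|d|}{2}+\frac{|d|^3}{6}\Big)
+\partial_h\frac{|d|^3}{6}
&=|d|\,\big(\partial_td+v\partial_xd+d\,\partial_hd\big)\\
&=|d|\,\big(r(t,x+h)-r(t,x)\big).
\end{aligned}
\end{equation}
Integrate against $\omega(x)$ over $(0,T)\times\R\times(0,H)$, with $H\le1$.
Since $d(t,x,0)=0$ and $\omega(x)\le\e\,\omega(x+h)$, we get
\[
\int_0^T\!\int_\R|d(t,x,H)|^3\omega(x)\dd x\dd t
\le CH\Big(1+\int_0^T\|r(t)\|_\omega\dd t\Big)\le CH\eta^{-1/2}.
\]
For every $H>0$, the left-hand side is also at most $TC_\mV^3$. Taking
$H=\eta z$ and using H\"older's inequality, we conclude that
\[
\int_0^T\|E_\eta(t)\|_\omega\dd t
\le C\int_0^\infty\gamma(z)\min\{1,z\sqrt\eta\}^{1/3}\dd z .
\]
The right-hand side tends to zero by dominated convergence.
\end{proof}

\section{Examples}\label{sec:examples}

The two examples below show that case (2) of Theorem~\ref{thm:exist} needs the
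provisions described in Remark~\ref{rem:hyp}. Fix
$0<c\le\min\{M,C_\mQ/2\}$. Then $c\chi_I\in\mQ_{TV}$ for every bounded interval
$I$.

\begin{example}[the admissible set must be closed]\label{ex:closed}
The functional
\[
J\coloneqq\int_\R\min\{1,|q_0-c|\}\,\omega\dd x
\]
is continuous on $L^1_\loc(\R)$ and tends to zero along $q_0=c\chi_{[-k,k]}$.
It vanishes only at the constant $c$, which is not integrable. So $J$ has no
minimizer in $\mQ_{TV}$, and case (2) of \cite[Theorem~2.8]{KPR} is false as
printed.
\end{example}

\begin{example}[continuity for the supremum norm is not enough]\label{ex:top}
Fix $\bar\gamma\in\Gamma$, and put
$a\coloneqq c\int_0^1\bar\gamma(z)\dd z>0$. The functional
\[
J\coloneqq\int_\R\min\{1,|q_0|\}\,\omega\dd x
+\max\Big\{0,\ a-\sup_{x\in\R}W(0,x)\Big\}
\]
is continuous when $q_0$ converges in $L^1_\loc$ and $W$ converges uniformly on
all of $[0,T]\times\R$. For $q_0=c\chi_{[k,k+1]}$ and the kernel $\bar\gamma$,
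we have $W(0,k)=a$. Hence $J\to0$ as $k\to\infty$. But $J=0$ would force
$q_0=0$, hence $W=0$ and $J=a$. So there is no minimizer, even in the closure
of $\mQ_{TV}$.
\end{example}

\section{Open problems}

The argument leaves three questions unanswered. First, Theorem~\ref{thm:limit}
concerns the nonlocal term $W_\eta$. Objectives that depend on $q_\eta$ in a
strong topology would require strong convergence of the density itself, which
we have not addressed. Second, if $\mA$ is not compact, optimal initial data
may accumulate only weakly$*$. The initial error in Lemma~\ref{lem:kuz} then
need not vanish, and the proof does not apply. Third, we obtain no rate for the
optimizers. Such a rate would presumably require a growth condition on $j_0$
near its set of minimizers.

\end{document}
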